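\documentclass{IEEEtran}

\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vspan}{span}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\chan}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\HS}{\mathcal{H}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\kb}[2]{|#1\rangle\langle #2|}
\newcommand{\keyword}[1]{\emph{#1}}

\begin{document}

\title{Superactivation of the Asymptotic Zero-Error Capacity
  from Zero to Almost Noiseless}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  The zero-error capacities of a quantum channel measure how many bits or
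  qubits it can carry per use when no mistake is ever allowed. Two
  channels whose asymptotic zero-error classical capacities vanish are
  known to be able to transmit a qubit together. We show that such a pair
  can be almost noiseless. For every $d\geq 8$ we construct two explicit
  channels with $d$-dimensional inputs and no zero-error classical
  capacity, whose joint zero-error \emph{quantum} capacity is
  $2\log d-O(\log\log d/\log d)$. The gap to two perfect channels
  therefore tends to zero as $d$ grows. For large $d$ the number of Kraus
  operators is within one of the minimum, and the output dimension is
  within a constant factor of the minimum for this rate. We also give an
  explicit superactivation of the asymptotic zero-error classical capacity
  with input dimension four, which is the least possible.
\end{abstract}


\section{Introduction}\label{sec:intro}
In Shannon's theory of memoryless classical channels, nothing is gained by
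combining two channels of capacity zero. Quantum channels behave
differently. Smith and Yard~\cite{SY} found two channels without quantum
capacity whose tensor product has positive quantum capacity, an effect
known as \keyword{superactivation}. Once a capacity is known to behave in
this way, the next question is how large the effect can be. Does the
vanishing of the individual capacities still limit, in any substantial
way, what the two channels can do together?

We study this question for \keyword{zero-error} communication, introduced
by Shannon~\cite{Shannon}, in which the receiver must decode correctly
with certainty. Write $C_0$ and $Q_0$ for the asymptotic zero-error
classical and quantum capacities. A channel with input dimension $d_A$
satisfies $Q_0\leq C_0\leq\log d_A$, where logarithms are to base two.
Cubitt, Chen and Harrow~\cite{CCH} proved that there are channels with
$C_0(\chan_1)=C_0(\chan_2)=0$ and $C_0(\chan_1\otimes\chan_2)\geq1$. Their
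channels have input dimension $16$, output dimension $1984$ and $124$
Kraus operators. Cubitt and Smith~\cite{CS} strengthened the conclusion to
$Q_0(\chan_1\otimes\chan_2)\geq1$, with input dimension $48$, output
dimension $54720$ and $1140$ Kraus operators (see also Ref.~\cite{CCHS}).
Both proofs are non-constructive.

The rates obtained in this way are small. Tensor powers of the
Cubitt--Smith channels give $\log d_A/\log 48$ qubits, which is less than
a tenth of the $2\log d_A$ qubits carried by two noiseless channels. Our
main result is that the noiseless value can be approached, with an
\emph{additive} error that tends to zero:
\begin{theorem}\label{thm:main}
  There is an absolute constant $c$ for which the following holds. Let
  $d_A\geq8$, $d_E=\lceil\sqrt{2d_A+21}\,\rceil$, $d_B=d_Ad_E$ and
  $\delta=c\log\log d_A/\log d_A$. One can explicitly construct channels
  $\chan_1,\chan_2$ with these properties:
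  \begin{itemize}
  \item Both have input $\CC^{d_A}$, output $\CC^{d_B}$ and $d_E$ Kraus
    operators.
  \item $C_0(\chan_1)=C_0(\chan_2)=0$.
  \item One use of $\chan_1\otimes\chan_2$ transmits a qubit perfectly,
    and
    \begin{equation}\label{eq:main}
      Q_0(\chan_1\otimes\chan_2)\geq 2(\log d_A-\delta).
    \end{equation}
  \end{itemize}
\end{theorem}

Thus, for any $\varepsilon>0$, there are two channels that cannot
separately deliver one bit with certainty, however often they are used,
but that together fall short of perfect quantum channels by less than
$\varepsilon$ qubits per use. Very little is needed to set the effect off.
We will see that one use of a fixed four-dimensional channel, itself with
$C_0=0$, lets arbitrarily many uses of $\chan_1$ run at the asymptotic
rate $\log d_A-\delta$ (Corollary~\ref{cor:catalyst}).

The rate in Eq.~\eqref{eq:main} needs coding across many uses. When each
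channel is used only once, we obtain very small examples, and also rates
within a constant of the noiseless one. The individual capacities still
vanish asymptotically.
\begin{theorem}\label{thm:one-shot}
  In each of the following cases there are explicit channels
  $\cF_1,\cF_2$ from $\CC^{d_A}$ to $\CC^{d_Ad_E}$, with $d_E$ Kraus
  operators and $C_0(\cF_1)=C_0(\cF_2)=0$.
  \begin{itemize}
  \item[(a)] $d_A=4$, $d_E=3$, and one use of $\cF_1\otimes\cF_2$
    transmits a bit perfectly.
  \item[(b)] $d_A=4n$ for any $n\geq2$, $d_E=\lceil\sqrt{14n-6}\,\rceil$,
    and one use of $\cF_1\otimes\cF_2$ transmits $2\log d_A-4$ qubits
    perfectly.
  \end{itemize}
\end{theorem}

The next theorem shows how little room is left in these statements.
\begin{theorem}\label{thm:limits}
  Let $d_A\geq2$, and let $\chan_1,\chan_2$ be any channels from
  $\CC^{d_A}$ to $\CC^{d_B}$ with $d_E$ Kraus operators and
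  $C_0(\chan_1)=C_0(\chan_2)=0$. Then:
  \begin{itemize}
  \item[(a)] $d_E\geq\sqrt{2d_A-1}$.
  \item[(b)] If $d_A\leq3$, then $C_0(\chan_1\otimes\chan_2)=0$.
  \item[(c)] $Q_0(\chan_1\otimes\chan_2)\leq2\log(d_A-1)$.
  \item[(d)] $Q_0(\chan_1\otimes\chan_2)\leq\log d_B+\frac12\log d_A$.
  \item[(e)] A subspace transmitted perfectly by one use of
    $\chan_1\otimes\chan_2$ has dimension at most $d_A\lceil d_A/2\rceil$.
  \end{itemize}
\end{theorem}

By (a) and (b), the values $d_A=4$ and $d_E=3$ in
Theorem~\ref{thm:one-shot} are minimal. By (a), the value of $d_E$ in
Theorem~\ref{thm:main} exceeds the minimum by at most one when
$d_A\geq56$. Part (c) shows that an error term in Eq.~\eqref{eq:main} is
unavoidable, although it only forces one of order $1/d_A$, and we do not
determine the true order. By (d), a joint quantum rate of $2\log d_A-o(1)$
requires $d_B\geq(1-o(1))d_A^{3/2}$, while our channels have
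$d_B=(\sqrt2+o(1))d_A^{3/2}$. By (e), a single use always loses at least
$1-o(1)$ qubits, so the use of long codes in Theorem~\ref{thm:main} is
essential.

Several earlier results concern \keyword{one-shot} superactivation, where
the individual channels are only required to be useless for a single use.
Duan~\cite{Duan} gave an explicit example with $d_A=4$. He also noted
Theorem~\ref{thm:limits}(a), and stated that input dimension four is
necessary; we include proofs of (a) and (b) for completeness. (For qubit
inputs, see also Ref.~\cite{PL}.) Shirokov and Shulman~\cite{SS} gave a
one-shot example with the dimensions of Theorem~\ref{thm:one-shot}(a), and
one with $d_A=8$ that transmits a qubit. These examples were not shown to
have vanishing asymptotic capacity. Superactivation of the zero-error
quantum capacity alone, where the individual channels may carry classical
information, is studied in Refs.~\cite{Shirokov,Shcherbakov}.

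The closest precursor on the question of rates is also in
Ref.~\cite{Duan}. There, a channel with $C_0=0$ transmits $\log d_A-1$
qubits when it is helped by a \emph{noiseless} qubit channel. We borrow
from that work the idea that a small control system can protect a large
data system. From Refs.~\cite{CHLMW,CCH,Duan} we take the idea of feeding
a maximally entangled state into channels built from two orthogonal matrix
spaces. A control system attached to every channel use costs a constant
number of qubits per use, as in Theorem~\ref{thm:one-shot}(b). The main
new ingredient here removes that cost. It is a code in which one noiseless
system of dimension only $k+1$ protects almost the whole input of each of
$k$ channel uses.

Section~\ref{sec:prelim} fixes notation and translates the problem into
one about spaces of matrices. Section~\ref{sec:transitive} develops
criteria for $C_0$ to vanish. Section~\ref{sec:one-shot} uses them to
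prove Theorem~\ref{thm:one-shot}, and supplies the small example that
starts off the main construction. That construction occupies
Section~\ref{sec:asymptotic}. Theorem~\ref{thm:limits} is proved in
Section~\ref{sec:limits}, and Section~\ref{sec:conclusions} discusses what
remains open.


\section{Preliminaries}\label{sec:prelim}

\subsection{Quantum channels and codes}
We write $M_d$ for the complex $d\times d$ matrices, with rows and columns
numbered from $0$ to $d-1$. An \keyword{operator system} is a subspace of
$M_d$ that contains the identity $I$ and is closed under adjoints. The
operator system of a channel $\chan(\rho)=\sum_iE_i\rho E_i^\dagger$, also
called its non-commutative graph~\cite{Duan,DSW}, is
\begin{equation}
  S(\chan)=\vspan\{E_i^\dagger E_j\}_{i,j}.
\end{equation}
We have $S(\chan\otimes\cF)=S(\chan)\otimes S(\cF)$. The noiseless channel
on $\CC^m$ has operator system $\CC I_m$. We reorder tensor factors
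without comment.

Two pure inputs have orthogonal outputs exactly when
\begin{equation}\label{eq:orthogonal}
  \bra{\psi}A\ket{\varphi}=0\quad\text{for all }A\in S(\chan).
\end{equation}
Let $\alpha(\chan)$ be the largest number of inputs with pairwise
orthogonal outputs; these inputs may be taken pure.

\begin{definition}
  A \keyword{code of dimension $m$} for an operator system
  $S\subseteq M_d$ is an isometry $V:\CC^m\to\CC^d$ such that
  $V^\dagger AV$ is a multiple of the identity for every $A\in S$.
\end{definition}

By the Knill--Laflamme theorem~\cite{KL}, all states on the range of an
isometry $V$ can be recovered perfectly from the output of $\chan$ if and
only if $V$ is a code for $S(\chan)$. A code restricts to a code of any
smaller dimension. With $\alpha_q(\chan)$ the largest dimension of a code,
the two capacities are
\begin{subequations}
\begin{align}
  C_0(\chan)&=\sup_n\tfrac1n\log\alpha(\chan^{\otimes n}),\\
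  Q_0(\chan)&=\sup_n\tfrac1n\log\alpha_q(\chan^{\otimes n}).
\end{align}
\end{subequations}

Every operator system comes from a channel~\cite{Duan}. The following
economical version is due to Shirokov and Shulman~\cite[Prop.~2]{SS}. We
give a short proof, since it provides the Kraus operators of all our
examples.
\begin{lemma}\label{lem:realise}
  If $S\subseteq M_d$ is an operator system and $\dim S\leq d_E^2$, then
  $S=S(\chan)$ for a channel $\chan$ from $\CC^d$ to $\CC^{dd_E}$ with
  $d_E$ Kraus operators.
\end{lemma}
\begin{IEEEproof}
  Take a Hermitian basis $I,X_1,\dots,X_s$ of $S$, and linearly
  independent traceless Hermitian matrices $H_1,\dots,H_s\in M_{d_E}$. Put
  \begin{equation}
    G=\frac{1}{d_E}\,I\otimes I+\eta\sum_{a=1}^sH_a\otimes X_a,
  \end{equation}
  with $\eta>0$ so small that $G$ is positive definite, and let
  $E_i=G^{1/2}(\ket{i}\otimes I)$. Then
  $E_i^\dagger E_j=\delta_{ij}I/d_E+\eta\sum_a(H_a)_{ij}X_a$. Since the
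  $H_a$ are traceless, $\sum_iE_i^\dagger E_i=I$. Since $I,H_1,\dots,H_s$
  are linearly independent, the $E_i^\dagger E_j$ span $S$.
\end{IEEEproof}

A code for one channel can stand in for a noiseless channel that assists
another.
\begin{lemma}\label{lem:concatenate}
  Let $S,S'$ be operator systems. If $S$ has a code of dimension $ma$ and
  $S'\otimes\CC I_m$ has a code of dimension $a'$, then $S'\otimes S$ has
  a code of dimension $a'a$.
\end{lemma}
\begin{IEEEproof}
  Call the two codes $V$ and $V'$. Identify the domain of $V$ with
  $\CC^m\otimes\CC^a$, and write $V^\dagger AV=\lambda(A)I$ for $A\in S$.
  For $A'\in S'$, the isometry $(I\otimes V)(V'\otimes I_a)$ compresses
  $A'\otimes A$ to
  $\lambda(A)\,[{V'}^\dagger(A'\otimes I_m)V']\otimes I_a$, which is a
  multiple of the identity.
\end{IEEEproof}

\subsection{Transitivity}
We will need the following notion over finite fields as well as over
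$\CC$.
\begin{definition}
  A space $T$ of $r\times s$ matrices over a field $\FF$ is
  \keyword{transitive} if for all non-zero $u\in\FF^r$ and $v\in\FF^s$
  there is an $A\in T$ with $u^TAv\neq0$. It is \keyword{strongly
  transitive} if $T^{\otimes n}$ is transitive for every $n\geq1$.
\end{definition}

Over $\CC$ these are the $1$-unextendible and strongly unextendible
subspaces of Ref.~\cite{CCH}, written as spaces of matrices. By
Eq.~\eqref{eq:orthogonal},
\begin{equation}\label{eq:criterion}
  C_0(\chan)=0\iff S(\chan)\text{ is strongly transitive}.
\end{equation}
Both properties pass to larger spaces, and both survive multiplication by
a fixed invertible matrix. If $T\otimes W$ is transitive then so is $W$,
as one sees by testing on product vectors.

For the upper bounds we use a result of Azoff~\cite{Azoff}; see also
Ref.~\cite[Thm.~1.2]{DMR}.
\begin{lemma}\label{lem:azoff}
  A transitive space of complex $r\times s$ matrices has dimension at
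  least $r+s-1$.
\end{lemma}


\section{Strongly transitive spaces}\label{sec:transitive}
To show that a channel has $C_0=0$ we must control all tensor powers of
its operator system. This section gives two ways of doing so. Both rest on
a property of Toeplitz matrices~\cite[Examples~1.5 and~3.8]{DMR}, which we
need with arbitrary weights and over an arbitrary field.

\begin{definition}
  A \keyword{diagonal family} consists of $d\times d$ matrices $D_q$, one
  for each integer $q$ with $|q|<d$, such that $(D_q)_{gh}\neq0$ if and
  only if $h-g=q$.
\end{definition}

\begin{lemma}\label{lem:diagonal}
  Over any field, if $T$ contains a diagonal family and $W$ is transitive,
  then $T\otimes W$ is transitive. In particular, $T$ is strongly
  transitive.
\end{lemma}
\begin{IEEEproof}
  Let $u=\sum_i\ket{i}\otimes u_i$ and $v=\sum_i\ket{i}\otimes v_i$ be
  non-zero. Let $g$ be the smallest index with $u_g\neq0$, and let $h$ be
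  the largest with $v_h\neq0$. Any other pair $(g',h')$ with $h'-g'=h-g$
  has $g'<g$ or $h'>h$. Hence
  \begin{equation}
    u^T(D_{h-g}\otimes B)v=(D_{h-g})_{gh}\;u_g^TBv_h,
  \end{equation}
  which is non-zero for some $B\in W$. The last claim follows by
  induction, starting with $W$ the space of $1\times1$ matrices.
\end{IEEEproof}

The lemma also shows that a channel whose operator system contains a
diagonal family can never take part in superactivation. However, for
strong transitivity it is enough to contain such a family modulo a prime.
The proof is a standard specialisation argument. It is an arithmetic
counterpart of the Zariski-closedness argument of Ref.~\cite{CCH}, and has
the advantage of applying to a given space.

\begin{proposition}\label{prop:prime}
  Let $p$ be a prime. If $T\subseteq M_d$ contains integer matrices $D_q$
  whose reductions modulo $p$ form a diagonal family, then $T$ is strongly
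  transitive over $\CC$.
\end{proposition}
\begin{IEEEproof}
  Suppose that $T^{\otimes n}$ is not transitive. Then, for some indices
  $i,j$, the equations $u_i=v_j=1$ and
  \begin{equation}\label{eq:system}
    u^T(D_{q_1}\otimes\dots\otimes D_{q_n})v=0
    \quad\text{for all }q_1,\dots,q_n
  \end{equation}
  have a complex solution. Their coefficients are integers, so by the
  Nullstellensatz they have a solution in a number field. Choose a prime
  of that field above $p$, and divide each of $u,v$ by one of its entries
  of least valuation at this prime. All entries now lie in the valuation
  ring, and each vector has an entry equal to $1$. Their reductions are
  non-zero vectors satisfying Eq.~\eqref{eq:system} over the residue
  field, which has characteristic $p$. This contradicts
  Lemma~\ref{lem:diagonal}.
\end{IEEEproof}

The second tool inserts a given strongly transitive space into one corner
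of a large weighted Toeplitz space. Let $f$ be a real function on
$\{0,\dots,d-1\}$ with no zeros. Define $\cT(f)\subseteq M_d$ to be the
space of matrices of the form
\begin{equation}\label{eq:toeplitz}
  A_{gh}=f(\min\{g,h\})\,\tau(h-g),
\end{equation}
where $\tau$ is an arbitrary complex function. This space has dimension
$2d-1$, is closed under adjoints, and contains a diagonal family. For
$f=1$ it is the space of ordinary Toeplitz matrices, which we denote by
$\cT_d$.

\begin{definition}
  Let $b\leq d$, and let $R\subseteq M_b$ be a subspace closed under
  adjoints. Call the span of the last $b$ basis vectors of $\CC^d$ the
  \keyword{corner}. For $A\in M_d$, let $A^\circ$ be $A$ with its
  lower-right $b\times b$ block replaced by zero. Define
  \begin{subequations}
  \begin{align}
    \cT(f,R)&=\{A^\circ+(0\oplus X):A\in\cT(f),\ X\in R\},\\
    S(f,R)&=\CC I+\cT(f,R).
  \end{align}
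  \end{subequations}
\end{definition}
Then $S(f,R)$ is an operator system of dimension at most $2d+\dim R$, and
its compression to the corner is $\CC I_b+R$.

\begin{proposition}\label{prop:corner}
  If $R$ is strongly transitive, then so is $S=S(f,R)$.
\end{proposition}
\begin{IEEEproof}
  We first show that, for any $W\subseteq M_m$,
  \begin{equation}\label{eq:replace}
    R\otimes W\text{ transitive}\implies S\otimes W\text{ transitive}.
  \end{equation}
  Let $u,v\in\CC^d\otimes\CC^m$ be non-zero, and let $u',v'$ be obtained
  by projecting the first factor onto the corner. If $u'$ and $v'$ are
  both non-zero, then $u^TYv\neq0$ for some $Y\in(0\oplus R)\otimes W$.
  Otherwise the lower-right block makes no contribution, so
  \begin{equation}
    u^T(A^\circ\otimes B)v=u^T(A\otimes B)v
  \end{equation}
  for all $A\in\cT(f)$ and $B\in W$. As $W$ is transitive,
  Lemma~\ref{lem:diagonal} provides $A,B$ for which this is non-zero. That
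  proves Eq.~\eqref{eq:replace}.

  Now start from the transitive space $R^{\otimes n}$, and use
  Eq.~\eqref{eq:replace} to replace its factors by $S$ one at a time.
\end{IEEEproof}


\section{Superactivation with one use of each channel}\label{sec:one-shot}
Let $\ket{\omega}=\frac12\sum_{i=0}^3\ket{i}\ket{i}$. For $A,B\in M_4$,
\begin{equation}\label{eq:pairing}
  \bra{\omega}A\otimes B\ket{\omega}=\tfrac14\langle A,B\rangle,
  \qquad\langle A,B\rangle:=\sum_{g,h}A_{gh}B_{gh}.
\end{equation}
As in Ref.~\cite{CCH}, we want two strongly transitive spaces that are
orthogonal under this pairing. We obtain them by applying
Proposition~\ref{prop:prime} with two \emph{different} primes. Define
\begin{subequations}
\begin{align}
  A_0&=I,\\
  A_1&=\kb01+\kb12+\kb23,\\
  A_2&=\kb02+\kb13,\\
  A_3&=3\kb03+2\kb10-2\kb32,
\end{align}
\end{subequations}
and
\begin{subequations}
\begin{align}
  B_0&=\operatorname{diag}(1,-1,1,-1)=:U,\\
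  B_1&=\kb01-2\kb12+\kb23,\\
  B_2&=\kb02-\kb13,\\
  B_3&=-4\kb03+3\kb10-3\kb32.
\end{align}
\end{subequations}
Put $A_{-q}=A_q^T$ and $B_{-q}=B_q^T$, and let
\begin{equation}
  K=\vspan\{A_q\}_{|q|\leq3},\qquad L=\vspan\{B_q\}_{|q|\leq3}.
\end{equation}
Let $K'$ be defined like $K$, but with $A_0$ replaced by
$A_0'=\operatorname{diag}(1,1,-1,-1)$. All three spaces have dimension
seven and are closed under adjoints. The space $K$ is an operator system,
while $K'$ and $L$ consist of traceless matrices.

\begin{lemma}\label{lem:seed}
  For every $n\geq1$, the spaces $K\otimes\cT_n$, $K'\otimes\cT_n$ and
  $L\otimes\cT_n$ are strongly transitive. Moreover,
  $\langle A,B\rangle=0$ for all $A\in K+K'$ and $B\in L$.
\end{lemma}
\begin{IEEEproof}
  The $A_q$ form a diagonal family modulo $2$, and $A_0'\equiv A_0$ modulo
  $2$. The $B_q$ form a diagonal family modulo $3$. So $K$, $K'$ and $L$
  are strongly transitive by Proposition~\ref{prop:prime}. By
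  Lemma~\ref{lem:diagonal}, their tensor powers remain transitive after
  tensoring with any number of copies of $\cT_n$.

  Both $A_q$ and $B_q$ are supported on entries $(g,h)$ with
  $h-g\equiv q\pmod4$. Up to transposing both arguments, the only pairings
  to check are therefore
  \begin{align*}
    \langle A_0,B_0\rangle&=1-1+1-1, & \langle A_1,B_{-3}\rangle&=3-3,\\
    \langle A_0',B_0\rangle&=1-1-1+1, & \langle A_{-3},B_1\rangle&=2-2,\\
    \langle A_1,B_1\rangle&=1-2+1, & \langle A_2,B_2\rangle&=1-1,\\
    \langle A_3,B_3\rangle&=-12+6+6, & \langle A_2,B_{-2}\rangle&=0.
  \end{align*}
  All of them vanish.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:one-shot}]
  (a) The space $UL$ contains $UB_0=I$. It is closed under adjoints,
  because $(UB_q)^\dagger=(-1)^qUB_{-q}$. So $K$ and $UL$ are strongly
  transitive operator systems of dimension $7\leq3^2$. Let $\cF_1,\cF_2$
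  be the corresponding channels from Lemma~\ref{lem:realise}. They have
  $C_0=0$ by Eq.~\eqref{eq:criterion}. For $A\in K$ and $B\in L$,
  \begin{equation}
    \bra{\omega}(I\otimes U)(A\otimes UB)\ket{\omega}
    =\tfrac14\langle A,B\rangle=0.
  \end{equation}
  Hence $\ket{\omega}$ and $(I\otimes U)\ket{\omega}$ have orthogonal
  outputs under $\cF_1\otimes\cF_2$.

  (b) Apply Lemma~\ref{lem:realise} to the operator systems
  $\CC I+K'\otimes\cT_n$ and $\CC I+L\otimes\cT_n$ on $\CC^4\otimes\CC^n$.
  They are strongly transitive and have dimension $1+7(2n-1)=14n-6$. Put
  the two factors $\CC^4$ in the state $\ket{\omega}$, and the data in the
  two factors $\CC^n$. For $A\in K'$ and $B\in L$, each of $A\otimes I$,
  $I\otimes B$ and $A\otimes B$ has expectation zero in $\ket{\omega}$. So
  this is a code of dimension $n^2=d_A^2/16$.
\end{IEEEproof}

The main construction will start from the following variant, in which one
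of the inputs is only four-dimensional.
\begin{lemma}\label{lem:qubit}
  The operator system $(\CC I_8+L\otimes\cT_2)\otimes K$ has a code of
  dimension two.
\end{lemma}
\begin{IEEEproof}
  Encode $\ket{\xi}\in\CC^2$ as
  $\frac12\sum_i\ket{i}\ket{\xi}\ket{i}\in\CC^4\otimes\CC^2\otimes\CC^4$.
  Let $A\in K$, $B\in L$ and $X\in\cT_2$. Then $I_8\otimes A$ compresses
  to $\frac14\tr(A)I_2$, and $B\otimes X\otimes A$ compresses to
  $\frac14\langle A,B\rangle X=0$.
\end{IEEEproof}


\section{Superactivation to an almost noiseless channel}
\label{sec:asymptotic}
Throughout this section $d=d_A\geq8$. The channels of
Theorem~\ref{thm:main} will have the operator systems
\begin{equation}\label{eq:systems}
  S_1=S(f,L\otimes\cT_2),\qquad S_2=S(f,K),
\end{equation}
with corners of dimension eight and four. Whatever $f$ is, both systems
are strongly transitive, and their corners together carry a qubit. It
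remains to choose $f$ so that this one qubit makes almost all of the
remaining input space usable.

The plan is as follows. We choose $f$ so that certain shifts of the basis
multiply every matrix in $\cT(f)$ by prescribed real factors, of either
sign, on most of the input space. Shifts leave the identity matrix
unchanged. A noiseless control system will then decide, in superposition,
which shift is applied to each of $k$ inputs. A product of errors on some
of these inputs is thereby multiplied by the average of the product of
their factors. We make all $2^k-1$ such averages vanish, using a control
system of dimension only $k+1$. Finally, a small part of the code for each
block of $k$ uses serves as the control system for the next block.

\subsection{Cancelling all products with few points}
For $k$ random signs, all non-empty products have mean zero only under the
uniform distribution on $2^k$ points. If the magnitudes are allowed to
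vary, then $k+1$ points suffice. This follows from Lagrange interpolation
and the familiar positivity of weights built from interlacing points.

\begin{lemma}\label{lem:weights}
  Let $j\geq1$ and $t(x,s)=2x-2s+1$. There are positive numbers
  $w_0,\dots,w_j$ with sum $1$ such that
  \begin{equation}\label{eq:cancel}
    \sum_{x=0}^jw_x\prod_{s\in Z}\frac1{t(x,s)}=0
  \end{equation}
  for every non-empty $Z\subseteq\{1,\dots,j\}$.
\end{lemma}
\begin{IEEEproof}
  Let $\Delta_x=\prod_{y\neq x}(x-y)$, where $y$ ranges over
  $\{0,\dots,j\}$, and set
  \begin{equation}
    w_x=\frac1{\Delta_x}\prod_{s=1}^j\bigl(x-s+\tfrac12\bigr).
  \end{equation}
  The product and $\Delta_x$ each have exactly $j-x$ negative factors, so
  $w_x>0$. By Lagrange interpolation, if $P$ is a polynomial of degree at
  most $j$, then $\sum_xP(x)/\Delta_x$ is its coefficient of degree $j$.
  Taking $P(x)=\prod_{s=1}^j(x-s+\frac12)$ gives $\sum_xw_x=1$. Taking
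  $P(x)=2^{-|Z|}\prod_{s\notin Z}(x-s+\frac12)$, which has degree less
  than $j$, gives Eq.~\eqref{eq:cancel}.
\end{IEEEproof}

These weights are the discrete arcsine distribution,
$w_x=4^{-j}\binom{2x}{x}\binom{2j-2x}{j-x}$. For example, when $j=2$ they
are $(\frac38,\frac14,\frac38)$, and the two sequences of factors are
$(-1,1,\frac13)$ and $(-\frac13,-1,1)$.

\subsection{Shifts that rescale the noise}
We next need a single function $f$ for which every factor $1/t(x,s)$ is
produced by a shift. We let each digit of the basis label, in a suitable
base, record the exponent of one prime.

\begin{lemma}\label{lem:shifts}
  Let $k\geq1$. There are a nowhere-zero function $f$ on $\{0,\dots,d-1\}$
  with rational values, a set $\Lambda\subseteq\{0,\dots,d-9\}$ with
  \begin{equation}\label{eq:size}
    |\Lambda|\geq\Bigl(1-\frac1{2k}\Bigr)\bigl(d-8-2^{12k}\bigr),
  \end{equation}
  and an integer $\sigma(t)\geq0$ for each odd $t$ with $|t|<2k$, such
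  that $\sigma(1)=0$ and
  \begin{equation}\label{eq:shift}
    g+\sigma(t)<d-8,\qquad f\bigl(g+\sigma(t)\bigr)=f(g)/t
  \end{equation}
  for all such $t$ and all $g\in\Lambda$.
\end{lemma}
\begin{IEEEproof}
  Let $p_0=-1$, and let $p_1,\dots,p_{r-1}$ be the odd primes below $2k$.
  Thus $r=\pi(2k)\leq k$, where $\pi$ is the prime-counting function. Each
  odd $t$ with $|t|<2k$ factors as $t=\prod_ip_i^{\nu_i(t)}$, with
  $\nu_0(t)\in\{0,1\}$ and $0\leq\nu_i(t)\leq k$.

  Put $\mu=2k^3$, and write $g=\sum_{i\geq0}g_i\mu^i$ for the expansion of
  $g$ in base $\mu$. Define
  \begin{equation}
    f(g)=\prod_{i=0}^{r-1}p_i^{-g_i},\qquad
    \sigma(t)=\sum_{i=0}^{r-1}\nu_i(t)\mu^i.
  \end{equation}
  Let $d'$ be the largest multiple of $\mu^r$ not exceeding $d-8$, and let
  \begin{equation}
    \Lambda=\{0\leq g<d':g_i<\mu-k\text{ for all }i<r\}.
  \end{equation}
  Adding $\sigma(t)$ to $g\in\Lambda$ causes no carries. It raises the
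  digit $g_i$ by $\nu_i(t)$ for $i<r$ and leaves the higher digits alone.
  So the result is still less than $d'$, and Eq.~\eqref{eq:shift} holds.

  Counting digits and using Bernoulli's inequality gives
  \begin{equation}
    |\Lambda|=d'\Bigl(1-\frac k\mu\Bigr)^r
    \geq d'\Bigl(1-\frac1{2k}\Bigr).
  \end{equation}
  Finally we use the Chebyshev-type bound $\pi(z)<1.26\,z/\ln z$, valid
  for $z>1$~\cite{RS}. It implies $\pi(2k)\log(2k)\leq4k$. Hence
  $r\log\mu\leq3\pi(2k)\log(2k)\leq12k$, and so $d'\geq d-8-2^{12k}$.
\end{IEEEproof}

\subsection{A small noiseless system protects many channel uses}
The two lemmas combine to give the code at the centre of the proof.

\begin{proposition}\label{prop:block}
  Let $k,f,\Lambda$ be as in Lemma~\ref{lem:shifts}, with $\Lambda$
  non-empty. Let $S=S(f,R)$, where $R\subseteq M_b$ and $b\leq8$. For
  every $1\leq j\leq k$, the operator system
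  $S^{\otimes j}\otimes\CC I_{j+1}$ has a code of dimension $|\Lambda|^j$.
\end{proposition}
\begin{IEEEproof}
  For odd $t$ with $|t|<2k$, define an isometry $J_t:\CC^\Lambda\to\CC^d$
  by $J_t\ket{g}=\ket{g+\sigma(t)}$. Its range is orthogonal to the
  corner. Outside the lower-right block, any $X\in\cT(f,R)$ has the form
  of Eq.~\eqref{eq:toeplitz}. If $g,h\in\Lambda$ then
  $\min\{g,h\}\in\Lambda$, so Eq.~\eqref{eq:shift} gives
  \begin{equation}
  \begin{split}
    X_{g+\sigma(t),\,h+\sigma(t)}
    &=f\bigl(\min\{g,h\}+\sigma(t)\bigr)\,\tau(h-g)\\
    &=X_{gh}/t.
  \end{split}
  \end{equation}
  Therefore
  \begin{equation}\label{eq:rescale}
    J_t^\dagger XJ_t=\frac1t\,J_1^\dagger XJ_1
    \quad\text{for all }X\in\cT(f,R).
  \end{equation}

  Take the weights $w_x$ of Lemma~\ref{lem:weights}. For $0\leq x\leq j$
  and $1\leq s\leq j$, the integer $t(x,s)$ is odd and $|t(x,s)|<2k$. So
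  we may define
  \begin{equation}\label{eq:code}
    V=\sum_{x=0}^j\sqrt{w_x}\;
      J_{t(x,1)}\otimes\dots\otimes J_{t(x,j)}\otimes\ket{x},
  \end{equation}
  which maps $(\CC^\Lambda)^{\otimes j}$ into
  $(\CC^d)^{\otimes j}\otimes\CC^{j+1}$.

  The space $S^{\otimes j}$ is spanned by products
  $X_1\otimes\dots\otimes X_j$ in which $X_s\in\cT(f,R)$ for $s$ in some
  set $Z$, and $X_s=I$ for $s\notin Z$. The states $\ket{x}$ are
  orthonormal, so Eq.~\eqref{eq:rescale} and $J_t^\dagger J_t=I$ give
  \begin{subequations}
  \begin{align}
    &V^\dagger(X_1\otimes\dots\otimes X_j\otimes I_{j+1})V\notag\\
    &\quad=\sum_{x=0}^jw_x\bigotimes_{s=1}^j
       J_{t(x,s)}^\dagger X_sJ_{t(x,s)}\\
    &\quad=\Biggl(\sum_{x=0}^jw_x\prod_{s\in Z}\frac1{t(x,s)}\Biggr)
       \bigotimes_{s=1}^jJ_1^\dagger X_sJ_1.
  \end{align}
  \end{subequations}
  If $Z$ is empty this is the identity, so $V$ is an isometry. Otherwise
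  it is zero by Eq.~\eqref{eq:cancel}. Hence $V$ is a code.
\end{IEEEproof}

\subsection{The joint capacity}
We can now remove the noiseless system, by letting the channels supply it
themselves.

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
  Let $k=\max\{1,\lfloor(\log d)/13\rfloor\}$. Take $f$ and $\Lambda$ from
  Lemma~\ref{lem:shifts}, and define $S_1,S_2$ by Eq.~\eqref{eq:systems}.
  Since $\dim(L\otimes\cT_2)=21$ and $\dim K=7$, both systems have
  dimension at most $2d+21$. Lemma~\ref{lem:realise} turns them into
  channels $\chan_1,\chan_2$ with the stated dimensions. By
  Lemma~\ref{lem:seed}, Proposition~\ref{prop:corner} and
  Eq.~\eqref{eq:criterion}, $C_0(\chan_1)=C_0(\chan_2)=0$.

  The compressions of $S_1$ and $S_2$ to their corners are
  $\CC I_8+L\otimes\cT_2$ and $K$. So $S_1\otimes S_2$ has a code of
  dimension two, by Lemma~\ref{lem:qubit}.

  It remains to prove Eq.~\eqref{eq:main}. We may assume that $d$ is
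  large, since the finitely many other cases are covered by increasing
  $c$. Then $2^{12k}\leq d^{12/13}$, and by Eq.~\eqref{eq:size} the number
  $N=|\Lambda|$ satisfies
  \begin{equation}\label{eq:N}
    N\geq k+1,\qquad\log N\geq\log d-O(1/\log d).
  \end{equation}
  Put $\Gamma=\lfloor N^k/(k+1)\rfloor\geq1$. We claim that, for all
  integers $n_1,n_2\geq0$, the operator system
  \begin{equation}\label{eq:chain}
    S_1^{\otimes(2+kn_1)}\otimes S_2^{\otimes(1+kn_2)}
  \end{equation}
  has a code of dimension $(k+1)\Gamma^{n_1+n_2}$.

  For $n_1=n_2=0$, Proposition~\ref{prop:block} with $j=1$ gives a code of
  dimension $N$ for $S_1\otimes\CC I_2$. Lemma~\ref{lem:concatenate}
  combines it with the two-dimensional code for $S_1\otimes S_2$. The
  result is a code of dimension $N\geq k+1$ for
  $S_1^{\otimes2}\otimes S_2$.

  For the inductive step, suppose that an operator system $S$ has a code
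  of dimension $(k+1)a$, and let $i\in\{1,2\}$. Use
  Proposition~\ref{prop:block} with $j=k$, and then
  Lemma~\ref{lem:concatenate} with $m=k+1$. This gives a code for
  $S_i^{\otimes k}\otimes S$ of dimension $N^ka\geq(k+1)\Gamma a$, which
  proves the claim.

  Now take $n_1=n_2=n$, and feed a fixed pure state to one further use of
  $\chan_2$. Then $2+kn$ uses of $\chan_1\otimes\chan_2$ have a code of
  dimension $\Gamma^{2n}$. Letting $n\to\infty$ yields
  $Q_0(\chan_1\otimes\chan_2)\geq\frac2k\log\Gamma$. Since
  $\Gamma\geq N^k/(2k+2)$, Eq.~\eqref{eq:N} gives
  \begin{equation}\label{eq:rate}
  \begin{split}
    \frac{\log\Gamma}k&\geq\log N-\frac{\log(2k+2)}k\\
    &\geq\log d-O\Bigl(\frac{\log\log d}{\log d}\Bigr),
  \end{split}
  \end{equation}
  and Eq.~\eqref{eq:main} follows.
\end{IEEEproof}

The interplay between the two channels was needed only to produce the
first qubit. This has the following consequence.
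\begin{corollary}\label{cor:catalyst}
  Let $\cF_1$ be the channel with operator system $K$ constructed for
  Theorem~\ref{thm:one-shot}(a). For every $d_A\geq8$, the channel
  $\chan_1$ constructed for Theorem~\ref{thm:main} satisfies
  $\alpha(\chan_1^{\otimes n})=1$ for all $n$, whereas
  \begin{equation}
    \liminf_{n\to\infty}\frac1n
    \log\alpha_q(\chan_1^{\otimes n}\otimes\cF_1)\geq\log d_A-\delta.
  \end{equation}
\end{corollary}
\begin{IEEEproof}
  The first statement says that $C_0(\chan_1)=0$. For the second we may
  again assume that $d_A$ is large. By Lemma~\ref{lem:qubit},
  $S_1\otimes K$ has a code of dimension two. Repeat the induction above
  with $n_2=0$ and with $K$ in place of $S_2$ in Eq.~\eqref{eq:chain}. It
  gives
  $\alpha_q(\chan_1^{\otimes n}\otimes\cF_1)\geq
  \Gamma^{\lfloor(n-2)/k\rfloor}$ for $n\geq2$. Now apply
  Eq.~\eqref{eq:rate}.
\end{IEEEproof}


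\section{Limits on superactivation}\label{sec:limits}
We now turn to bounds that hold for all pairs of channels. The first step
is a dimension count that excludes small inputs.

\begin{lemma}\label{lem:qutrit}
  If $T\subseteq M_d$ with $d\leq3$ and $W\subseteq M_m$ are transitive,
  then so is $T\otimes W$.
\end{lemma}
\begin{IEEEproof}
  Suppose that $u,v\neq0$ and $u^T(A\otimes B)v=0$ for all $A\in T$ and
  $B\in W$. Take Schmidt decompositions $u=\sum_{i=1}^ra_i\otimes b_i$ and
  $v=\sum_{j=1}^sa_j'\otimes b_j'$, where $1\leq r,s\leq3$. The matrices
  $(a_i^TAa_j')_{ij}$ with $A\in T$ form a transitive space of $r\times s$
  matrices. So do the matrices $(b_i^TBb_j')_{ij}$ with $B\in W$. These
  two spaces are orthogonal under the non-degenerate pairing
  $\sum_{ij}X_{ij}Y_{ij}$. Lemma~\ref{lem:azoff} therefore gives
  $2(r+s-1)\leq rs$, that is, $(r-2)(s-2)\geq2$. This is impossible for
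  $r,s\in\{1,2,3\}$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:limits}]
  Write $d=d_A$ and $S_i=S(\chan_i)$. Both $S_i$ are strongly transitive.

  (a) By Lemma~\ref{lem:azoff}, $2d-1\leq\dim S_1\leq d_E^2$.

  (b) Repeated use of Lemma~\ref{lem:qutrit} shows that
  $(S_1\otimes S_2)^{\otimes n}$ is transitive for every $n$.

  (c) Each $S_i$ contains a Hermitian matrix $H_i$ that is not a multiple
  of $I$. After an affine rescaling, its extreme eigenvalues are $0$ and
  $1$. Then $I=H_i+(I-H_i)$ is a sum of two elements of $S_i$ of rank at
  most $d-1$. Taking tensor products, we write the identity as a sum of
  elements of $(S_1\otimes S_2)^{\otimes n}$ of rank at most $(d-1)^{2n}$.
  Any code compresses at least one of them to a non-zero multiple of the
  identity, so its dimension is at most $(d-1)^{2n}$.

  (d) Let $V$ be a code of dimension $m$ for
  $S_1^{\otimes n}\otimes S_2^{\otimes n}$. Let $\HS_1,\HS_2$ be the
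  smallest subspaces of the two input spaces such that the range of $V$
  lies in $\HS_1\otimes\HS_2$. Put $a_i=\dim\HS_i\leq d^n$. By symmetry we
  may assume $a_1\geq a_2$.

  Let $\mathcal{K}$ be the span of the Kraus operators of
  $\chan_1^{\otimes n}$ restricted to $\HS_1$, and let
  $r=\dim\mathcal{K}$. The products $E^\dagger E'$ with
  $E,E'\in\mathcal{K}$ span the compression of $S_1^{\otimes n}$ to
  $\HS_1$, which is transitive. Lemma~\ref{lem:azoff} gives
  $r^2\geq2a_1-1\geq a_2$.

  Since $V$ is a code,
  $V^\dagger(E^\dagger E'\otimes I)V=\beta(E,E')I_m$ for a positive
  semidefinite form $\beta$ on $\mathcal{K}$. If $\beta(E,E)=0$ then
  $(E\otimes I)V=0$, and the minimality of $\HS_1$ forces $E=0$. So
  $\beta$ is an inner product. For a $\beta$-orthonormal basis
  $E_1,\dots,E_r$, the maps $(E_i\otimes I)V$ are isometries into
  $(\CC^{d_B})^{\otimes n}\otimes\HS_2$ with mutually orthogonal ranges.
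  Hence
  \begin{equation}
    m\leq\frac{d_B^na_2}{r}\leq d_B^n\sqrt{a_2}\leq d_B^nd^{n/2}.
  \end{equation}

  (e) Let $V$ be a code of dimension $m$ for $S_1\otimes S_2$, and let
  $S_0=\{A\in S_1:V^\dagger(A\otimes I)V=0\}$. This space is closed under
  adjoints, and $S_1=\CC I+S_0$. We adapt the maximal-rank argument of
  Ref.~\cite[Prop.~5.1]{DMR}. Choose $A$ of maximal rank among the
  Hermitian elements of $S_0$. Let $B\in S_0$ be Hermitian, and write both
  matrices in blocks with respect to $(\ker A)^\perp\oplus\ker A$. For
  small real $\eta$, the block $A_{11}+\eta B_{11}$ is invertible. By
  maximality, the Schur complement
  \begin{equation}
    \eta B_{22}-\eta^2B_{21}(A_{11}+\eta B_{11})^{-1}B_{12}
  \end{equation}
  must vanish. Dividing by $\eta$ and letting $\eta\to0$ gives $B_{22}=0$.

  Thus every element of $S_1$ compresses to a scalar on $\ker A$. Two
  orthogonal non-zero vectors in $\ker A$ would contradict transitivity,
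  so $A$ has rank at least $d-1$. Replacing $A$ by $-A$ if necessary, it
  has at least $\lfloor d/2\rfloor$ positive eigenvalues. The quadratic
  form of $A\otimes I$ is then positive definite on a subspace of
  dimension $d\lfloor d/2\rfloor$, and it vanishes on the range of $V$.
  These two subspaces meet only in zero, so
  $m\leq d^2-d\lfloor d/2\rfloor=d\lceil d/2\rceil$.
\end{IEEEproof}


\section{Conclusions}\label{sec:conclusions}
The results of Refs.~\cite{CCH,CS} showed that two channels without
zero-error classical capacity need not be useless together. We have found
how useful they can be, up to an additive term that vanishes in high
dimension. Let $q(d)$ be the supremum of $Q_0(\chan_1\otimes\chan_2)$ over
all pairs with input dimension $d$ and $C_0(\chan_1)=C_0(\chan_2)=0$. For
$d\geq8$,
\begin{equation}\label{eq:summary}
  2\log d-O\Bigl(\frac{\log\log d}{\log d}\Bigr)
  \leq q(d)\leq2\log(d-1).
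\end{equation}
Since $Q_0\leq C_0$, the corresponding supremum for the joint classical
capacity is also $2\log d-o(1)$.

Two separate mechanisms are at work. The first qubit comes from two
orthogonal spaces of $4\times4$ matrices, which reduce to weighted
Toeplitz spaces at different primes. The high rate comes from the code in
Eq.~\eqref{eq:code}, which cancels all errors on $k$ channel uses at the
price of $\log(k+1)$ noiseless qubits. Each block then carries far more
qubits than the next one needs, so the process sustains itself once it has
begun.

Two questions remain. The convergence in our construction is slow, and
Eq.~\eqref{eq:summary} leaves the order of $2\log d-q(d)$ anywhere between
$1/d$ and $\log\log d/\log d$. Does this gap decay like a power of $d$?
Also, the least $d$ with $q(d)>0$ is now known to lie between $4$ and $8$.
Can two four-dimensional channels with no zero-error classical capacity
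have positive joint zero-error quantum capacity?


\end{document}
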